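# A (1+ε)-Approximation Algorithm for Nonstationary Lost-Sales Inventory Models with Arbitrary Monotone Ordering Costs and Bounded Cost Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Janakiraman and Nagarajan gave a 2-approximation for the lost-sales inventory model with lead times and independent nonstationary demands. Their theorem requires linear ordering costs, and prices and penalties that never increase over time.

We obtain a guarantee of $1+\varepsilon$ without these requirements. The ordering cost in each period may be any nondecreasing function of the order size, and the positive holding costs $h_t$ and lost-sales penalties $p_t$ may rise and fall. For independent demands in $\{0,\dots,M\}$, a horizon of $T$ periods and any lead time, the policy is computed deterministically. The running time is polynomial in $T$ and $M$ when $\varepsilon$ and an upper bound on the cost ratio $\rho=\max_{t\le s}p_s/\min\{h_t,p_t\}$ are fixed.

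We also prove a guarantee that needs no bound on $\rho$. If demands are conditionally associated, and setup costs, unit prices and penalties are non-increasing over time, then a balancing policy has a guarantee of 3, and of 2 when there are no setup costs.

*Key words:* inventory; lost sales; lead times; approximation scheme; nonconvex costs

*MSC subject classification:* Primary: 90B05; Secondary: 68W25, 90C39

## 1. Introduction

We study periodic-review control of a single item when orders take $L$ periods to arrive and unmet demand is lost. An optimal order depends on every outstanding order separately, so the natural dynamic program has a number of states exponential in $L$.

Levi, Janakiraman and Nagarajan [11] avoided this dynamic program by adapting the dual-balancing policy of Levi, Pál, Roundy and Shmoys [12]. Their main theorem gives a worst-case guarantee of 2 for independent demands, time-dependent holding costs, and non-increasing unit ordering costs and penalties. They extend it to order capacities and to several correlated demand models. To our knowledge, 2 is still the best published guarantee for nonstationary demands and arbitrary lead times.

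Later work has concentrated on stationary systems or fixed lead times. For i.i.d. demands and linear costs, Goldberg et al. [6] and Xin and Goldberg [19] showed that constant-order policies become optimal as $L$ grows. For continuous review and Poisson demand, Xin [18] proved an asymptotic guarantee of 1.79, which Tong and Xu [16] improved. In the same model, Hu [9] obtained a uniform factor of $\sqrt2$ without setup costs and a factor below 2 with them. For periodic-review dual sourcing with i.i.d. demands, Hu [10] obtained $e/(e-1)$. Halman et al. [7, 8] gave approximation schemes for inventory models with a one-dimensional state, including models with nonlinear costs. Chen, Dawande and Janakiraman [1] gave a scheme for fixed-dimensional dynamic programs and applied it to lost sales with a fixed lead time.

Our main result (Theorems 3.1 and 4.1) is a $(1+\varepsilon)$-approximation for independent nonstationary demands in $\{0,\dots,M\}$ and any lead time. Each period has its own ordering cost function, which need only be nondecreasing in the quantity. This covers rising prices, setup costs, capacities, incremental discounts and per-truck charges, in any combination. Penalties may also increase over time, which can make the problem nonconvex even when ordering is free.

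The running time is $(\kappa TM)^{O(\kappa^2)}$, where $\kappa=\lceil 24\rho/\varepsilon\rceil$. For stationary or discounted costs, $\rho=\max\{1,p/h\}$. The exponent does not involve the lead time, the demand distributions or the ordering costs. It is large, however, so this is a complexity result. It also does not improve the factor 2 in polynomial time when $\rho$ is unrestricted. For that case, Theorem 5.1 extends the factor 2 of [11] to all conditionally associated demands, and gives a factor 3 with non-increasing setup costs.

The scheme rests on two ideas. First, we pretend that delivered goods reach the shelf at a limited rate. This changes costs only slightly, and it reduces an arbitrary pipeline to one monotone sequence, the unused release capacity. Second, for fixed $\kappa$, this sequence can be bracketed using $O(\log(TM))$ bits. Ordering one unit less compensates for a unit of error at *all* earlier positions at once, so the total compensation is small.

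Several tools are borrowed. Marginal holding costs are from [11, 12], and rate regulators are standard in queueing networks [3]. The compression applies the counters of Misra and Gries [14] to a dyadic tree, as used in quantile summaries [2, 15], and rounds on a grid like that of Gibbons and Tirthapura [5]. Lemma 3.4 follows the pattern of Ottaviani's maximal inequality. The randomized rule in Section 5.2 is that of Levi and Shi [13] for backlogged demand, and its analysis adapts the two amortization lemmas of [11]. Association has been used for lost-sales systems by van Jaarsveld and Arts [17].

Section 2 presents the model. Section 3 describes and analyzes the policy, Section 4 bounds its running time, and Section 5 contains the extensions.

## 2. The Lost-Sales Model

There are $T$ periods and a lead time $L$ with $1\le L<T$. For a sequence $z$ and an interval $\mathcal I$ of periods, we write $z_{\mathcal I}=\sum_{i\in\mathcal I}z_i$. Empty sums are zero. Until Section 5, orders are integers and the demands $D_1,\dots,D_T$ are independent with values in $\{0,\dots,M\}$, where $M\ge1$.

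We index orders by their period of *arrival*. The quantities $Q_1,\dots,Q_L$ are given, and $Q_1$ includes the initial stock. For $t>L$, the quantity $Q_t\ge0$ is chosen at the beginning of period $t-L$, using the information $\mathcal F_t=\sigma(D_s:s<t-L)$.

Let $J_t$ be the stock carried into period $t$, with $J_1=0$. The available stock, ending stock and lost demand are
$$I_t=J_t+Q_t,\qquad J_{t+1}=(I_t-D_t)^+,\qquad \Lambda_t=(D_t-I_t)^+.$$
Cumulative deliveries $X_t=Q_{[1,t]}$ and cumulative sales $S_t$ satisfy $X_0=S_0=0$ and
$$S_t=\min\{S_{t-1}+D_t,\;X_t\},\qquad I_t=X_t-S_{t-1}.\tag{1}$$

The cost of a policy is
$$\mathcal C=\sum_{t=1}^T\big(c_t(Q_t)+h_tJ_{t+1}+p_t\Lambda_t\big).$$
Here $h_t,p_t>0$. Each $c_t$ is nondecreasing, satisfies $c_t(0)=0$, and may take the value $+\infty$. We put $c_t\equiv0$ for $t\le L$. Let $OPT$ be the least expected cost of a non-anticipatory policy, and define
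$$\bar p_t=\max_{s\ge t}p_s,\qquad \rho=\max_t\frac{\bar p_t}{\min\{h_t,p_t\}}\ge1.$$

If $X_L>TM$, then it is optimal never to order, so we assume $X_L\le TM$. Replacing $X_t$ by $\min\{X_t,TM\}$ leaves sales unchanged and increases no cost. Hence there is a deterministic optimal policy with $X_T\le TM$.

### 2.1 Cost Accounting

Define the marginal holding cost
$$H_t(q)=\sum_{s=t}^Th_s\Big[(J_t+q-D_{[t,s]})^+-(J_t-D_{[t,s]})^+\Big].\tag{2}$$
Since $(I_t-D_{[t,s]})^+=(J_{t+1}-D_{[t+1,s]})^+$, the brackets with $q=Q_t$ telescope in $t$. Thus $\sum_tH_t(Q_t)=\sum_th_tJ_{t+1}$. By independence,
$$E[H_t(Q_t)]=E\sum_{i=1}^{Q_t}\phi_t(J_t+i),\qquad\text{where }\ \phi_t(z)=\sum_{s=t}^Th_s\Pr(D_{[t,s]}<z).\tag{3}$$
The function $\phi_t$ is nonnegative and nondecreasing.

**LEMMA 2.1.** *Let $\alpha$ and $\beta$ be nonnegative sequences.*

*(i) If $\alpha_{[1,t]}\le\beta_{[1,t]}$ for all $t$, then $\sum_tw_t\alpha_t\le\sum_tw_t\beta_t$ for every nonnegative non-increasing sequence $w$.*

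*(ii) Consider the recursion $J_1=0$, $J_{t+1}=(J_t+z_t)^+$, $\Lambda_t=(-J_t-z_t)^+$. If each $z_t$ is replaced by $z_t-\alpha_t$, then no $J_t$ increases, and $\sum_tp_t\Lambda_t$ increases by at most $\sum_t\bar p_t\alpha_t$.*

PROOF. Part (i) is summation by parts. In (ii), induction shows that no $J_t$ increases and no $\Lambda_t$ decreases. Since $\Lambda_{[1,t]}=J_{t+1}-z_{[1,t]}$, the sum $\Lambda_{[1,t]}$ increases by at most $\alpha_{[1,t]}$. Now use $p_t\le\bar p_t$, and apply (i) to the increases with $w=\bar p$. □

## 3. Bracketing Policy for the Lost-Sales Model

Fix $\varepsilon\in(0,1]$, and let $\kappa=\lceil24\rho/\varepsilon\rceil$ and $U=(\kappa+1)TM$. We first introduce the rate-limited system and the compression. We then define the policy and analyze it.

### 3.1 The Metered System

Let $m_t$ be an integer median of $D_t$, and let $\sigma_t=E|D_t-m_t|$. Define nonnegative integers $u_t$ by
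$$u_{[1,t]}=m_{[1,t]}+\lfloor\kappa\sigma_{[1,t]}\rfloor .$$
Then $u_{[1,T]}\le U$. Every interval $\mathcal I$ satisfies $u_{\mathcal I}\ge m_{\mathcal I}+\lfloor\kappa\sigma_{\mathcal I}\rfloor$. Since demands are integers, Markov's inequality gives
$$\Pr(D_{\mathcal I}>u_{\mathcal I})\le\frac{\sigma_{\mathcal I}}{\lfloor\kappa\sigma_{\mathcal I}\rfloor+1}\le\frac1\kappa.\tag{4}$$

The *metered system* of a policy receives the same deliveries as the real system, but puts them in a reserve. In period $t$ it releases as many units as possible, up to $u_t$, to a shelf, and it serves demand only from the shelf. This is an accounting device; the real system always sells from all of its stock.

The cumulative release is given by $G_0=0$ and
$$G_t=\min\{G_{t-1}+u_t,\;X_t\}=\min_{0\le j\le t}\{X_j+u_{(j,t]}\}.\tag{5}$$
Let $N_t=G_t-G_{t-1}$ be the release in period $t$, and let $B_t=X_t-G_t$ be the reserve. The shelf stock satisfies $Y_1=0$ and $Y_{t+1}=(Y_t+N_t-D_t)^+$, so
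$$Y_t=\max_{1\le s\le t}\{N_{[s,t)}-D_{[s,t)}\}.\tag{6}$$
The metered system loses $\Lambda^m_t=(D_t-Y_t-N_t)^+$ units in period $t$. Finally, let
$$e_t=(S_t-S_{t-1}-u_t)^+$$
be the real sales in excess of the release limit.

**LEMMA 3.1.** *Every policy satisfies*

*(i) $J_t\le B_{t-1}+Y_t$;*

*(ii) $\big|\sum_tp_t(\Lambda^m_t-\Lambda_t)\big|\le\sum_t\bar p_te_t$;*

*(iii) $\sum_t\bar p_tE[e_t]\le(2\rho/\kappa)\sum_th_tE[J_{t+1}]$.*

PROOF. Cumulative metered sales obey $S^m_t=\min\{S^m_{t-1}+D_t,G_t\}$. Comparing with (1) shows that $\gamma_t=S_t-S^m_t\ge0$. This gives (i), because $B_{t-1}+Y_t=X_{t-1}-S^m_{t-1}$.

We have $\Lambda_t^m-\Lambda_t=\gamma_t-\gamma_{t-1}$, and we claim that this is at most $e_t$. The claim is clear if the metered sales in period $t$ equal $D_t$ or are at least $u_t$. Otherwise the shelf is emptied and $N_t<u_t$. In that case $S^m_t=G_t=X_t$, so $\gamma_t=0$ and the claim again holds.

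The claim gives the upper bound in (ii). Since $\gamma\ge0$ and $\gamma_0=0$, the decreases of $\gamma$ through period $t$ total at most $e_{[1,t]}$. Lemma 2.1(i) then gives the lower bound.

For (iii), observe that
$$e_t\le(I_t-u_t)^+\mathbb 1(D_t>u_t),\qquad J_{t+1}\ge(I_t-u_t)^+\mathbb 1(D_t\le u_t).$$
As $I_t$ and $D_t$ are independent, (4) gives $E[e_t]\le E[J_{t+1}]/(\kappa-1)$. Now use $\bar p_t\le\rho h_t$. □

### 3.2 Compressing a Monotone Sequence

Let $\eta=\kappa^{-2}$, $n=\lceil\log_2T\rceil$ and $k=\lceil4n/\eta\rceil$. A *dyadic interval* is $[1,2^n]$ or an integer interval obtained from it by repeated halving. Its *ancestors* are the dyadic intervals that strictly contain it.

For an integer $R\ge0$, the grid $\mathcal N(R)$ consists of $0$ and those $x\in\{1,\dots,R\}$ for which the largest power of two dividing $x$ exceeds $\eta(R-x)/8$. It contains $R$, and
$$\mathcal N(R')\cap[0,R]\subseteq\mathcal N(R)\qquad\text{for }R'\ge R.\tag{7}$$

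Rounding an integer $x\in[0,R]$ up or down to $\mathcal N(R)$ moves it by at most $\eta(R-x)/2$. To see this, let $d\ge1$ be the least power of two exceeding $\eta(R-x)/4$. If $d=1$, then $x\in\mathcal N(R)$. Otherwise $d\le\eta(R-x)/2$. The multiples of $d$ adjacent to $x$ then lie in $[0,R]$ and within $2(R-x)$ of $R$, so they belong to $\mathcal N(R)$.

Let $\mathcal L_t$ be the set of lists $(R;R^-_1,\dots,R^-_t;R^+_1,\dots,R^+_t)$ with $R\in\{0,\dots,U\}$ and the following two properties:

- Both sequences are nondecreasing and take values in $\mathcal N(R)$.
- Both are constant on the parts of a partition of $[1,t]$ into dyadic intervals that have at most $k+n$ ancestors in total.

**LEMMA 3.2.** *Let $0=R_1\le\dots\le R_T\le U$ be integers. There are integers $0=A_0\le A_1\le\dots\le A_T$ and lists $(R_t;(R^-_{s,t})_{s\le t};(R^+_{s,t})_{s\le t})\in\mathcal L_t$, with $A_t$ and the $t$-th list depending only on $R_1,\dots,R_t$, such that for $s\le t$:*

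*(i) $A_t\le\eta R_t$;*

*(ii) $R^-_{s,t}\le R_s\le R^+_{s,t}$ and $|R^\pm_{s,t}-R_s|\le A_t-A_{s-1}$;*

*(iii) $R^-_{s,t}$ is non-increasing and $R^+_{s,t}$ is nondecreasing in $t$.*

PROOF. At time $t$, give each dyadic interval $[a,t]$ with $a<t$ a counter equal to $R_t-R_a$. Then, as long as more than $k$ counters are positive, perform a *round*, which subtracts one from every positive counter. Let $A'_t$ be the number of rounds through time $t$.

Dyadic intervals of equal length are disjoint, so the counters created through time $t$ have total initial value at most $nR_t$. Each round removes more than $k$ from the total. Hence $A'_t\le\eta R_t/4$. Put
$$A_t=2A'_t+\lfloor\eta R_t/2\rfloor,$$
with $R_0=A_0'=0$. This proves (i).

Call a dyadic interval inside $[1,t]$ *closed* if it is a singleton or its counter is zero. A closed interval stays closed, and the maximal closed intervals partition $[1,t]$. An ancestor of a part either has a positive counter or contains both $t$ and $t+1$. So there are at most $k+n$ ancestors.

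For $s$ in the part $[a,b]$, let $R^-_{s,t}$ be $R_a$ rounded down to $\mathcal N(R_t)$, and let $R^+_{s,t}$ be $R_b$ rounded up. The resulting list belongs to $\mathcal L_t$, and the two values bracket $R_s$.

Let $\theta=A'_t-A'_{s-1}$. Since $[a,b]$ is closed, $R_b-R_a\le A'_t-A'_{b-1}\le\theta$. Therefore
$$|R^\pm_{s,t}-R_s|\le\theta+\tfrac\eta2(R_t-R_a)\le2\theta+\tfrac\eta2(R_t-R_s).$$
The left side is an integer, so the last term may be rounded down. This gives (ii).

As $t$ grows, the part containing $s$ can only grow. By (7), the grid on the old range can only become coarser. This gives (iii). □

### 3.3 Bracketing Policy

Write $f=\max\{1,t-L\}$ for the first period whose demand is unknown when $Q_t$ is chosen. A *profile* for period $t$ is a vector $y=(y_f,\dots,y_t)$. It defines the random variable
$$Y(y)=\max_{f\le s\le t}\{y_s-D_{[s,t)}\}.$$
The *true profile* has $y_f=Y_f+N_{[f,t)}$ and $y_s=N_{[s,t)}$ for $s>f$. It is $\mathcal F_t$-measurable, and it satisfies $Y(y)=Y_t$ by (6).

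Given the release $\nu=N_t$, the next true profile is $\Gamma(y,\nu)$, defined as follows. Add $\nu$ to every entry and append a zero. If $t>L$, also replace the first two entries $v,v'$ by the single entry $\max\{v-D_{t-L},v'\}$. Both $Y(y)$ and $\Gamma(y,\nu)$ are nondecreasing in $y$.

A *state* $x=(b,y^-,y^+)$ consists of the reserve $b$, a lower profile and an upper profile. Let $\mathcal S_t$ be the set of states in which $b\in\{0,\dots,TM\}$, the entries $y_f^\pm$ are integers in $[-U,U]$, and
$$y^\pm_s=u_{[s,t)}-R+R^\pm_s\qquad(f<s\le t)$$
for some list in $\mathcal L_t$. The initial state is $x_1=(0,0,0)$.

For $t>L$, the allowed orders are $q\in\{0,\dots,TM-b\}$. With $\nu=\min\{b+q,u_t\}$, the stage cost is
$$g_t(x,q)=c_t(q)+\sum_{i=1}^qE\,\phi_t\big(b+Y(y^+)+i\big)+p_tE\big(D_t-\nu-Y(y^-)\big)^+.\tag{8}$$
For $t\le L$, the order is the given $Q_t$. In these periods we replace the middle term of (8) by $E[H_t(Q_t)]$, which is the same for all policies.

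A *successor* of $(x,q)$ is any state $(b+q-\nu,\tilde y^-,\tilde y^+)\in\mathcal S_{t+1}$ with
$$\tilde y^-\le\Gamma(y^-,\nu),\qquad\tilde y^+\ge\Gamma(y^+,\nu).$$
For $t>L$, the set of successors depends on $D_{t-L}$, which is observed before $Q_{t+1}$ is chosen. Put $V_T(x)=\min_qg_T(x,q)$ and
$$V_t(x)=\min_q\Big\{g_t(x,q)+E\Big[\min_{\text{successors }\tilde x}V_{t+1}(\tilde x)\Big]\Big\},\tag{9}$$
where an empty minimum is $+\infty$. The *bracketing policy* $BR$ starts from $x_1$ and follows the minimizing orders and successors. We write $V=V_1(x_1)$.

### 3.4 Analysis - Independent Demands

We first show that (9) cannot substantially underestimate the cost of its own policy.

**LEMMA 3.3.** *If $V<\infty$, then $E[\mathcal C(BR)]\le(1+2\rho/\kappa)V$.*

PROOF. By induction and the monotonicity of $\Gamma$, the state of $BR$ in period $t$ has $b=B_{t-1}$, and its two profiles bracket the true profile. Hence $Y(y^-)\le Y_t\le Y(y^+)$.

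The demands $D_s$ with $s\ge f$ are independent of $\mathcal F_t$. So (3) and Lemma 3.1(i) give
$$V\ge E\sum_t\big(c_t(Q_t)+h_tJ_{t+1}+p_t\Lambda^m_t\big).$$
Parts (ii) and (iii) of Lemma 3.1 complete the proof. □

It remains to bound $V$. For the rest of this section, $Q,X,S,I,J,\Lambda$ and $e$ refer to a deterministic optimal policy with $X_T\le TM$. We construct a *trimmed policy*, with orders $Q'_t$ and cumulative orders $X'_t$. The symbols $G,N,B$ now refer to the metered system of the trimmed policy.

Given $X'_1,\dots,X'_{t-1}$, let
$$R_t=u_{[1,t)}-G_{t-1}$$
be the release capacity left unused before period $t$. This sequence starts at $0$, is nondecreasing and is at most $U$. Take $A_t$ and $R^\pm_{s,t}$ from Lemma 3.2, and define
$$\Delta_t=A_t+e_{[1,t-L)},\qquad X'_t=\begin{cases}X_t,&t\le L,\\ \max\{X'_{t-1},\,X_t-\Delta_t\},&t>L.\end{cases}$$
All of these quantities are $\mathcal F_t$-measurable. Since $\Delta$ is nondecreasing, induction gives
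$$0\le Q'_t\le Q_t,\qquad 0\le X_t-X'_t\le\Delta_t.\tag{10}$$

Next we attach states to the trimmed policy. For $1\le s\le t$, let $z^\pm_{s,t}=u_{[s,t)}-R_t+R^\pm_{s,t}$. Define $x_t=(B_{t-1},y^-,y^+)$ by
$$y^\pm_f=\max_{s\le f}\{z^\pm_{s,t}-D_{[s,f)}\},\qquad y^\pm_s=z^\pm_{s,t}\quad(s>f).$$
Since $|z^\pm_{s,t}|\le U$, we have $x_t\in\mathcal S_t$. Also $N_{[s,t)}=u_{[s,t)}-R_t+R_s$, so Lemma 3.2(ii) gives
$$Y(y^\pm)=\max_{1\le s\le t}\{z^\pm_{s,t}-D_{[s,t)}\},\qquad|z^\pm_{s,t}-N_{[s,t)}|\le A_t-A_{s-1}.\tag{11}$$

By Lemma 3.2, $z^+_{s,t+1}\ge z^+_{s,t}+N_t$ and $z^+_{t+1,t+1}\ge0$, and the reverse inequalities hold for $z^-$. Thus $x_{t+1}$ is a successor of $(x_t,Q'_t)$. Backward induction in (9) yields
$$V\le E\sum_tg_t(x_t,Q'_t).\tag{12}$$
By (10), the ordering costs in (12) are at most those of the optimal policy. The next two lemmas bound the other two terms of (8).

**LEMMA 3.4.** *The holding terms in (12) have total expectation at most $\frac{\kappa}{\kappa-1}\sum_th_tE[J_{t+1}]$.*

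PROOF. The terms with $t\le L$ are exact. Fix $t>L$ and condition on $\mathcal F_t$ throughout. We may assume that $Q'_t>0$, so that $X'_t=X_t-\Delta_t$. Let $I^+=B_{t-1}+Q'_t+Y(y^+)$.

For each $s\in[1,t]$, use (5) to choose $j=j(s)<s$ with $G_{s-1}=X'_j+u_{(j,s)}$. Define the $\mathcal F_t$-measurable quantity
$$v_s=X_j+u_{(j,s)}+e_{(j,f)}.$$
We have $X'_j\ge X_j-\Delta_j$ and $\Delta_t-\Delta_j\ge A_t-A_{s-1}+e_{(j,f)}$. Together with (11), these give
$$I^+\le X'_t-\min_s\{G_{s-1}-(A_t-A_{s-1})+D_{[s,t)}\}\le X_t-\min_s\{v_s+D_{[s,t)}\}.\tag{13}$$

Let $\mathcal E_s$ be the event that $D_{\mathcal I}\le u_{\mathcal I}$, where $\mathcal I=\{i:j(s)<i<s,\ i\ge f\}$. By (4), its probability is at least $1-1/\kappa$. The optimal policy sells at most $X_j$ units through period $j$. It sells at most $u_i+e_i$ in each period $i<f$, and at most $D_i$ in each period $i\ge f$. Hence $S_{s-1}\le v_s$ on $\mathcal E_s$.

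Fix a real number $w$. Let $\tau$ be the largest $s\le t$ with $v_s+D_{[s,t)}\le w$, if there is one. The event $\{\tau=s\}$ involves only unobserved demands from period $s$ onward, whereas $\mathcal E_s$ involves only earlier ones. The two events are therefore independent. On their intersection,
$$S_{t-1}\le S_{s-1}+D_{[s,t)}\le w.$$
Summing over $s$ gives
$$\Pr(S_{t-1}\le w)\ge(1-1/\kappa)\Pr\big(\min_s\{v_s+D_{[s,t)}\}\le w\big).$$

By (1) and (13), it follows that $\Pr(I^+\ge a)\le\frac\kappa{\kappa-1}\Pr(I_t\ge a)$ for every $a$. Since $\phi_t$ is nonnegative and nondecreasing, and $Q'_t\le Q_t$,
$$\sum_{i=0}^{Q'_t-1}E\,\phi_t(I^+-i)\le\frac\kappa{\kappa-1}\sum_{i=0}^{Q_t-1}E\,\phi_t(I_t-i).$$
The left side is the holding term of $g_t(x_t,Q'_t)$. Take expectations, sum over $t$ and use (3). □

**LEMMA 3.5.** *The lost-sales terms in (12) have total expectation at most $\sum_tp_tE[\Lambda_t]+(18\rho/\kappa)\,OPT$.*

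PROOF. Let $\alpha_t=A_t-A_{t-1}$. By (11),
$$N_t+Y(y^-)\ge\max_{s\le t}\{N_{[s,t]}-\alpha_{[s,t]}-D_{[s,t)}\}.$$
So $(D_t-N_t-Y(y^-))^+$ is at most the loss in period $t$ of the recursion of Lemma 2.1(ii) with inputs $N_i-\alpha_i-D_i$.

We pass from this recursion to the optimal policy in three steps.

1. Lemma 2.1(ii) compares it with the metered system of the trimmed policy.
2. Lemma 3.1(ii) compares that system with the real system of the trimmed policy.
3. Lemma 2.1(ii) compares the real systems of the trimmed and optimal policies.

The trimmed policy never has more available stock than the optimal policy, so its excess sales in step 2 are at most $e_t$. Hence the lost-sales terms have total expectation at most
$$E\sum_tp_t\Lambda_t+E\sum_t\bar p_t\big(\alpha_t+e_t+Q_t-Q'_t\big).\tag{14}$$

The partial sums of $\alpha$ and of $Q-Q'$ through period $t$ are each at most $\Delta_t$, which we now bound. Let $\beta_i=\kappa\sigma_i+|D_i-m_i|+\Lambda_i$. By (5), there is $j<t$ with $R_t=u_{[1,j]}-X'_j$. Moreover,
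$$X'_j\ge S_j-\Delta_t=D_{[1,j]}-\Lambda_{[1,j]}-\Delta_t.$$
Thus $R_t\le\beta_{[1,t]}+\Delta_t$. Lemma 3.2(i) gives $\Delta_t\le e_{[1,t]}+\eta\beta_{[1,t]}+\eta\Delta_t$, and so
$$\Delta_t\le2e_{[1,t]}+2\eta\beta_{[1,t]}.$$
By Lemma 2.1(i), the second sum in (14) is at most $E\sum_t\bar p_t(5e_t+4\eta\beta_t)$.

Since $I_t$ is independent of $D_t$ and $m_t$ is a median,
$$E[h_tJ_{t+1}+p_t\Lambda_t]\ge\min\{h_t,p_t\}\,E|I_t-D_t|\ge\bar p_t\sigma_t/\rho.$$
Therefore $\sum_t\bar p_t\sigma_t\le\rho\,OPT$. Also $\sum_t\bar p_tE[\Lambda_t]\le\rho\,OPT$, because $\bar p_t\le\rho p_t$. It follows that
$$E\sum_t\bar p_t\beta_t\le(\kappa+2)\rho\,OPT\le2\kappa\rho\,OPT.$$
Using Lemma 3.1(iii) and $\eta=\kappa^{-2}$, the second sum in (14) is at most $(10\rho/\kappa+8\rho/\kappa)\,OPT$. □

Inequality (12) and Lemmas 3.4 and 3.5 give $V\le(1+20\rho/\kappa)\,OPT$. Since $\rho/\kappa\le\varepsilon/24\le1/24$,
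$$(1+2\rho/\kappa)(1+20\rho/\kappa)\le1+24\rho/\kappa\le1+\varepsilon.$$
Lemma 3.3 now yields the main theorem.

**THEOREM 3.1.** *Suppose that demands are independent with values in $\{0,\dots,M\}$, that each ordering cost $c_t$ is a nondecreasing function of the integer order size, and that the holding costs and penalties are arbitrary positive numbers. Then for every lead time and every $\varepsilon\in(0,1]$,*
$$E[\mathcal C(BR)]\le(1+\varepsilon)\,OPT.$$

## 4. Computational Issues

The input consists of the demand probabilities, the initial pipeline, the numbers $h_t$ and $p_t$, and the values $c_t(0),\dots,c_t(TM)$. All finite values are rational. The demand model is the one for which [11] bounds the running time of dual-balancing.

**LEMMA 4.1.** *The set $\mathcal L_t$ has $(TU)^{O(\kappa^2)}$ elements and can be enumerated within that many operations.*

PROOF. There are $U+1$ choices of $R$. For each power of two $d\le R$, at most $4/\eta+1$ odd multiples of $d$ in $[0,R]$ lie within distance $8d/\eta$ of $R$. Hence $|\mathcal N(R)|=O(\eta^{-1}\log U)$.

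The ancestors of the parts form a rooted subtree of the dyadic tree with at most $k+n$ nodes. There are at most $4^{k+n+1}$ such subtrees, since each can be encoded with two bits per node.

The subtree determines the partition. The parts are those children of its nodes that lie outside the subtree and meet $[1,t]$. If the subtree is empty, the only part is the root. In particular, there are at most $k+n+1$ parts.

There are at most $2^{k+n+1+|\mathcal N(R)|}$ nondecreasing assignments of grid values to the parts, and a list uses two of them. Multiplying these counts gives $2^{O(\eta^{-1}\log(TU))}$. The same encodings give the enumeration. □

It follows that $|\mathcal S_t|=(\kappa TM)^{O(\kappa^2)}$.

To evaluate (8), put $W_f=y_f$ and $W_{s+1}=\max\{W_s-D_s,y_{s+1}\}$, so that $Y(y)=W_t$. This Markov chain takes $O(U)$ values. Hence the law of $Y(y)$ can be computed in time polynomial in $T$ and $U$, and so can $\phi_t$.

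We solve (9) by enumerating states, orders, demand values and successors. Every finite number that arises is a sum of terms with a common denominator of polynomial length, so exact arithmetic suffices.

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, the bracketing policy can be computed deterministically with $(\kappa TM)^{O(\kappa^2)}$ arithmetic operations on numbers of polynomial length, where $\kappa=\lceil24\rho/\varepsilon\rceil$. For fixed $\varepsilon$ and bounded $\rho$, this is polynomial in $T$ and $M$, uniformly in the lead time.*

## 5. Extensions

### 5.1 Fractional Orders

Suppose that fractional orders are allowed and that each $c_t$ is concave between consecutive integers. This includes linear costs, setup costs and integer capacities.

Given a fractional policy, replace $X_t$ by $\lfloor X_t+\xi\rfloor$, using a single $\xi$ uniform on $[0,1)$. By (1), cumulative sales become $\lfloor S_t+\xi\rfloor$, so expected holding and lost-sales costs are unchanged. Each order is rounded to an adjacent integer with its mean preserved, so expected ordering costs do not increase. Hence Theorem 3.1 also holds against the fractional optimum.

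### 5.2 Analysis - Unrestricted Cost Ratios and Correlated Demands

We now allow real orders and nonnegative real demands with finite means. The filtration $(\mathcal F_t)$ may contain exogenous information in addition to the demands before period $t-L$. For $t>L$, let
$$c_t(q)=K_t\mathbb 1(q>0)+a_tq.$$
We assume that $K_t$, $a_t$ and $p_t$ are nonnegative and non-increasing in $t$, and that $h_t>0$.

A random vector is *associated* if any two bounded nondecreasing functions of it have nonnegative covariance. We call the demands *conditionally associated* if, for each $t>L$, the conditional law of $(D_{t-L},\dots,D_T)$ given $\mathcal F_t$ is almost surely associated. Independent variables are associated, and so are nondecreasing functions of associated variables [4]. The condition therefore covers independent demands. It also covers demands that are nondecreasing functions of independent, successively observed innovations, as in [11].

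**The policy.** Let $\mathcal H_t$ consist of $\mathcal F_t$ and the policy's earlier coin tosses. Define
$$\hat H_t(q)=a_tq+H_t(q),\qquad\Pi_t(q)=p_t(D_t-J_t-q)^+,$$
and let $l_t(q)$ and $\pi_t(q)$ be their conditional expectations given $\mathcal H_t$. Both are continuous. The function $l_t$ is nondecreasing from $0$ to $\infty$, and $\pi_t$ is non-increasing. Let $q^\circ$ be the least solution of $l_t(q)=\pi_t(q)$.

- If $l_t(q^\circ)\ge K_t$, order $q^\circ$ and put $Z_t=l_t(q^\circ)$.
- Otherwise, let $\hat q$ be the least solution of $l_t(q)=K_t$. Then $\pi_t(\hat q)<K_t$. Order $\hat q$ with probability $\lambda=\pi_t(0)/(K_t-\pi_t(\hat q)+\pi_t(0))$, and order nothing otherwise. Put $Z_t=\lambda K_t$.

In both cases, $\hat H_t(Q_t)$ and $\Pi_t(Q_t)$ have conditional mean $Z_t$, and the conditional mean setup cost is at most $Z_t$. When $K_t\equiv0$, this is the dual-balancing policy of [11].

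In what follows, unstarred symbols refer to this policy. Starred symbols refer to an arbitrary comparison policy, which we may take to be deterministic. Define
$$\mu_t=\min_{0\le s\le t}(S_s-S^*_s),\qquad\Theta_t=X^*_t+\mu_{t-1}.$$
The difference $S_s-S^*_s$ can fall only when the balancing policy loses demand, and then $S_s=X_s$. Since $S_s\le X_s$ always,
$$\mu_t=\min_{0\le s\le t}(X_s-S^*_s).\tag{15}$$

Let $\mathcal C_0=\sum_{t\le L}(H_t(Q_t)+p_t\Lambda_t)$, which is common to all policies. For $t>L$, let
$$\Xi_t=\hat H_t(Q_t)\mathbb 1(X_t\le\Theta_t)+\Pi_t(Q_t)\mathbb 1(X_t\ge\Theta_t)+K_t\mathbb 1(X_{t-1}<\Theta_t<X_t).$$

**LEMMA 5.1.** *On every sample path, $\mathcal C^*\ge\mathcal C_0+\sum_{t>L}\Xi_t$.*

PROOF. Let $\mathcal T_H=\{t:X_t\le\Theta_t\}$ and $\mathcal T_\Pi=\{t:X_t\ge\Theta_t\}$. Periods $1,\dots,L$ belong to both sets.

*Holding and unit costs.* Fix $s$, and let $t$ be the last period of $\mathcal T_H$ with $t\le s$. Since $\mu_{t-1}\le\min\{0,S_{t-1}-S^*_{t-1}\}$, we have $X_t\le X^*_t$ and $I_t\le I^*_t$.

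The brackets in (2) for period $s$ are nonnegative. Summed over the deliveries $1,\dots,t$, they equal $(I_t-D_{[t,s]})^+$, which is at most $J^*_{s+1}$. Hence $\sum_{t\in\mathcal T_H}H_t(Q_t)$ is at most the holding cost of the comparison policy.

For $s>L$, the deliveries in $\mathcal T_H\cap(L,s]$ total at most $X_t-X_L\le X^*_s-X_L$. Lemma 2.1(i) bounds their unit costs by those of the comparison policy.

*Lost sales.* In every period, $\mu_{s-1}-\mu_s\le\Lambda_s$. If $s\in\mathcal T_\Pi$, then $X_s-S^*_s\ge X_s-X^*_s\ge\mu_{s-1}$, so $\mu_s=\mu_{s-1}$ by (15). Therefore
$$\Lambda_{[1,t]}-\Lambda^*_{[1,t]}=S^*_t-S_t\le-\mu_t\le\sum_{s\le t,\ s\notin\mathcal T_\Pi}\Lambda_s.$$
By Lemma 2.1(i), $\sum_{s\in\mathcal T_\Pi}p_s\Lambda_s\le\sum_sp_s\Lambda^*_s$.

*Setups.* Let $t_1<t_2<\cdots$ be the periods with $X_{t-1}<\Theta_t<X_t$, and let $t_0=L$. Then
$$\Theta_{t_{i-1}}\le X_{t_{i-1}}\le X_{t_i-1}<\Theta_{t_i}.$$
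Since $\mu$ is non-increasing, the comparison policy receives an order in $(t_{i-1},t_i]$. Its setup cost is at least $K_{t_i}$.

Adding the three bounds proves the lemma. □

**LEMMA 5.2.** *If demands are conditionally associated, then $E[\Xi_t\mid\mathcal H_t]\ge Z_t$ for each $t>L$.*

PROOF. Condition on $\mathcal H_t$. This fixes $X_s$ for $s<t$ and $X^*_s$ for $s\le t$. By (1), each $S^*_s$ with $s<t$ is nondecreasing in the remaining demands. By (15), $\Theta_t$ is therefore non-increasing in them. For fixed $q$, the cost $\hat H_t(q)$ is non-increasing in the demands and $\Pi_t(q)$ is nondecreasing.

Association, extended to integrable functions by truncation, gives for all fixed $q$ and $w$
$$E[\hat H_t(q)\mathbb 1(\Theta_t\ge w)]\ge l_t(q)\Pr(\Theta_t\ge w),$$
$$E[\Pi_t(q)\mathbb 1(\Theta_t\le w)]\ge\pi_t(q)\Pr(\Theta_t\le w).$$
If the policy orders $q^\circ$, take $q=q^\circ$ and $w=X_{t-1}+q^\circ$, and add the two inequalities.

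In the randomized case, consider the three events
$$\{\Theta_t\ge X_{t-1}+\hat q\},\qquad\{\Theta_t\le X_{t-1}\},\qquad\{X_{t-1}<\Theta_t<X_{t-1}+\hat q\}.$$
They partition the sample space, and the current coin is independent of the demands.

On the first event, the first indicator in $\Xi_t$ equals one for either outcome of the coin. On the second event, the same is true of the second indicator. By the two inequalities above, averaged over the coin, each of these events contributes at least $Z_t$ times its probability. The third event contributes at least $\lambda K_t=Z_t$ times its probability, through the setup term. □

The two lemmas give $E[\mathcal C^*]\ge E[\mathcal C_0]+\sum_{t>L}E[Z_t]$. The balancing policy has expected cost at most $E[\mathcal C_0]+3\sum_{t>L}E[Z_t]$, and the 3 becomes 2 when there are no setup costs.

**THEOREM 5.1.** *Suppose that demands are conditionally associated with finite means, that fractional orders are allowed, that holding costs are positive, and that setup costs, unit ordering costs and penalties are non-increasing over time. Then, for every lead time, the balancing policy has a worst-case guarantee of 3. Without setup costs, it has a worst-case guarantee of 2.*

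Some restriction on the correlation is necessary. Take $L=1$, $T=3$, no initial stock and no ordering costs. Let $p_t=1$, $h_1=h_2=\gamma$ and $h_3=\gamma^{-2}$, where $0<\gamma\le1/2$. Let $D_1=0$, and let $(D_2,D_3)$ equal $(1,0)$ with probability $\gamma^2$ and $(0,1)$ otherwise. Both orders are placed before $D_2$ is observed.

The orders $(Q_2,Q_3)=(1,0)$ have expected cost at most $\gamma$. Dual-balancing solves $\gamma(1-\gamma^2)Q_2=\gamma^2(1-Q_2)$, so $Q_2\le1/2$. Its expected cost is then at least
$$Q_3+\tfrac34\big(\tfrac12-Q_3\big)^+\ge\tfrac38.$$
The ratio is unbounded as $\gamma\to0$.

We leave open whether the model of Theorem 3.1 admits an approximation scheme whose exponent does not depend on $\rho$.
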